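\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
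\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\begin{frontmatter}

\title{Sharp penalty thresholds for hybrid Plug-and-Play with bounded and Bayesian denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Plug-and-Play Half-Quadratic Splitting increases its penalty parameters while the noise levels of its denoisers tend to zero. Cascarano, Loli Piccolomini, Morotti and Sebastiani proved that the scheme with two bounded denoisers converges if its operators have full rank and its penalties are asymptotically proportional and satisfy $\sum_k\sqrt{k/\rho_k}<\infty$. We determine how much growth is really needed, for any number of denoisers, operators of any rank and unrelated non-decreasing penalties. The answer depends on a single effective penalty $r_k$. For general bounded denoisers, the condition $\sum_k r_k^{-1/2}<\infty$ is necessary and sufficient. For bounded posterior means and proximal maps of fixed priors, with no convexity or smoothness of the priors, the much weaker Salem--Zygmund condition
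$\sum_k (k\sqrt{\log k})^{-1}(\sum_{q\ge k}1/r_q)^{1/2}<\infty$
is sufficient. It is also sharp: if it fails and $r_k\to\infty$, there is one prior whose exact posterior mean makes the gradient-based scheme diverge for all data and all starting points. The critical growth thus drops from $k^3\log^2k$ to $k^2\log^2k$ and $k\log^2k$, respectively. We also treat inexact denoisers and, in the bounded case, ADMM.
\end{abstract}

\begin{keyword}
Plug-and-Play, Half-Quadratic Splitting, bounded denoisers, MMSE denoisers, fixed-point convergence
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Many restoration tasks, among them the removal of blur and noise from Computed Tomography images, ask for an image $\bu\in\R^n$ given a measurement
\begin{equation}\label{eq:model}
\bv=\bA\bu+\be ,
\end{equation}
where $\bA$ is a known matrix and $\be$ is noise. Since inverting $\bA$ is unstable, one usually solves a regularized problem
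\begin{equation}\label{eq:var}
\bu^*\in\argmin_{\bu\in\R^n}\Big\{f(\bu)+\sum_{i=1}^m\alpha_i\,g_i(\bL_i\bu)\Big\}.
\end{equation}
The \emph{data fidelity} $f$ is the least squares term $\frac12\norm{\bA\bu-\bv}^2$ when the noise is Gaussian. Each \emph{regularizer} $g_i$ acts on a linear feature $\bL_i\bu$, such as the image itself or its gradient. Splitting methods access $g_i$ only through its proximal map, and the Plug-and-Play (PnP) approach \cite{venkat} puts a denoiser in the place of that map. When the method is Half-Quadratic Splitting (HQS) \cite{geman,zhang}, the penalty parameters $\rho_k$ grow along the iterations, and the denoisers are called at noise levels $\sigma_k$ proportional to $\rho_k^{-1/2}$.

Most of the convergence theory of PnP keeps the noise level fixed. It covers denoisers with contractive residual \cite{ryu}, minimum mean square error (MMSE) denoisers \cite{xu}, gradient-step denoisers \cite{gs} and pairs of proximal denoisers \cite{qin}. Hurault \cite{hurault} has recently treated noise levels that decrease to a \emph{positive} limit. He obtains asymptotic stationarity and, under subanalyticity and a rate assumption, convergence of the iterates.

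Two kinds of results allow the noise level to vanish. The first concerns \emph{bounded} denoisers, which move their input by at most $C\sigma$. Chan, Wang and Elgendy \cite{chan} introduced them and proved fixed-point convergence of the Alternating Direction Method of Multipliers (ADMM), for a fidelity with bounded gradient and an adaptive geometric penalty rule. Their proof was completed in \cite{gavaskar} and carried over to a score-based denoiser in \cite{shrestha}. In a similar spirit, \cite{martin} proves convergence under summable step sizes. The second kind concerns MMSE denoisers of smooth \emph{log-concave} priors, for which specially designed iterations converge to a maximum a posteriori (MAP) estimate \cite{pesme,lagier}.

The closest work to ours is that of Cascarano, Loli Piccolomini, Morotti and Sebastiani \cite{source}, which is of the first kind. Their Theorem A.1 states that HQS with the least squares fidelity and two bounded denoisers converges when $\bL_1,\bL_2$ have full rank, the ratio of the two penalties converges, and both penalties satisfy
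\begin{equation}\label{eq:old}
\sum_{k\ge1}\sqrt{k/\rho_k}<\infty .
\end{equation}

\subsection*{Motivation and contributions of the paper}

A rapidly growing penalty soon stops both the data and the priors from acting on the image, so it is natural to ask for the slowest growth that still guarantees convergence. Moreover, the discrete gradient annihilates constant images, and hence it does not meet the rank assumption of \cite{source}. We remove the rank and ratio assumptions and replace \eqref{eq:old} by sharp conditions on one \emph{effective penalty} $r_k$, which equals $\rho_k$ when all the penalties coincide.

For general bounded denoisers, we show in Theorem \ref{thm:bounded} that the exact condition is
\begin{equation}\label{eq:B}
\sum_{k\ge1}\frac1{\sqrt{r_k}}<\infty .
\end{equation}
For one denoiser on the image domain and a fidelity with bounded gradient, its sufficiency is implicit in the estimates of \cite{chan,gavaskar}. Here it suffices for every fidelity that is bounded below, and it is necessary for every least squares problem. The theorem also gives the extension to ADMM with several denoisers that was anticipated in \cite{source}.

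Our main result concerns \emph{Bayesian} denoisers, that is, MMSE or MAP estimators for a prior which does not change with the noise level. Networks trained with the squared loss aim at the former, and the Total Variation (TV) step of \cite{source} is an instance of the latter. For bounded denoisers of this kind, Theorem \ref{thm:bayes} proves convergence under the much weaker condition
\begin{equation}\label{eq:SZ}
\sum_{k\ge2}\frac1{k\sqrt{\log k}}\Big(\sum_{q\ge k}\frac1{r_q}\Big)^{1/2}<\infty .
\end{equation}
The priors need not be log-concave, smooth or subanalytic, the iterates are not assumed to be bounded, and the denoisers may be inexact. The series in \eqref{eq:SZ} is the one that Salem and Zygmund \cite{sz} introduced for the continuity of random Fourier series, although we use none of their results.

Finally, Theorem \ref{thm:sharp} shows that \eqref{eq:SZ} cannot be weakened. In particular, square-summable noise levels do not guarantee convergence, even for an exact and bounded MMSE denoiser.

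\subsection*{Organization of the paper}

Section \ref{sec:method} describes the algorithms and defines the effective penalty. Section \ref{sec:results} discusses what the theorems say for concrete schedules and schemes, and Section \ref{sec:conclusions} lists what they leave open. The precise statements and all the proofs are in Appendix \ref{sec:app}.

\section{Hybrid Plug-and-Play methods}\label{sec:method}

Let $f:\R^n\to[0,+\infty]$ be finite at some point; any fidelity that is bounded below takes this form after adding a constant. For $i=1,\dots,m$ we fix a nonzero matrix $\bL_i\in\R^{l_i\times n}$, a weight $\alpha_i>0$ and a non-decreasing sequence of positive penalties $(\rho^i_k)_{k\ge1}$. The noise levels are
\begin{equation}\label{eq:sigma}
\sigma^i_k:=\sqrt{\alpha_i/\rho^i_k},\qquad \bar\sigma:=\max_i\sigma^i_1 .
\end{equation}
The $i$-th denoiser is a family of maps $\cD^i_\sigma:\R^{l_i}\to\R^{l_i}$, $0<\sigma\le\bar\sigma$. Algorithm \ref{alg:hqs} is the hybrid scheme of \cite{source}, where $m=2$ and $f$ is the least squares term. Algorithm \ref{alg:admm} is its ADMM counterpart, with scaled multipliers updated as in \cite{chan}.

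\begin{algorithm}
\caption{Hybrid PnP-HQS}\label{alg:hqs}
\begin{algorithmic}
\STATE \textbf{Input:} $\bu_1$.
\FOR{$k=1,2,\dots$}
\STATE $\bt^i_{k+1}=\cD^i_{\sigma^i_k}(\bL_i\bu_k)$, \quad $i=1,\dots,m$
\STATE $\bu_{k+1}\in\argmin_{\bu}\ f(\bu)+\sum_i\frac{\rho^i_k}{2}\norm{\bL_i\bu-\bt^i_{k+1}}^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Hybrid PnP-ADMM}\label{alg:admm}
\begin{algorithmic}
\STATE \textbf{Input:} $\bu_1$, $\bw^1_1,\dots,\bw^m_1$.
\FOR{$k=1,2,\dots$}
\STATE $\bt^i_{k+1}=\cD^i_{\sigma^i_k}(\bL_i\bu_k+\bw^i_k)$, \quad $i=1,\dots,m$
\STATE $\bw^i_{k+1}=\bw^i_k+\bL_i\bu_k-\bt^i_{k+1}$, \quad $i=1,\dots,m$
\STATE $\bu_{k+1}\in\argmin_{\bu}\ f(\bu)+\sum_i\frac{\rho^i_k}{2}\norm{\bL_i\bu-\bt^i_{k+1}+\bw^i_{k+1}}^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{run} is any infinite sequence produced by one of these algorithms, with an arbitrary choice among the minimizers. Let $\cN:=\bigcap_i\ker\bL_i$ be the subspace that no denoiser sees, and let $\bP$ be the orthogonal projection onto $\cN^\perp$. The \emph{effective penalty} is the non-decreasing sequence
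\begin{equation}\label{eq:r}
r_k:=\max\Big\{\min_{i\in S}\rho^i_k\ :\ S\subseteq\{1,\dots,m\},\ \bigcap_{i\in S}\ker\bL_i=\cN\Big\}.
\end{equation}
We say that a run has \emph{finite length} if
\begin{equation}\label{eq:length}
\sum_{k\ge1}\norm{\bP(\bu_{k+1}-\bu_k)}<\infty .
\end{equation}

For the denoisers considered here, finite length gives fixed-point convergence in the sense of \cite{source}. Indeed, every sequence $\bL_i\bu_k$ converges. If $\rho^i_k\to\infty$, the displacement produced by the $i$-th denoiser tends to zero, so $\bt^i_k$ has the same limit. If $\cN=\{0\}$, then $\bu_k$ converges. The same is true for the least squares fidelity whenever
\begin{equation}\label{eq:kernel}
\ker\bA\cap\cN=\{0\},
\end{equation}
because $\bu_{k+1}$ is then the unique minimizer of $f$ on $\bP\bu_{k+1}+\cN$, which is an affine function of $\bP\bu_{k+1}$. Condition \eqref{eq:kernel} says exactly that the update of $\bu$ has a unique solution.

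\subsection{Implementation notes}\label{subsec:impl}

To compute $r_k$, one adds the operators in order of decreasing penalty until their common kernel is $\cN$, and takes the last penalty used. Let $\bD\in\R^{2n\times n}$ be the discrete gradient. For $(\bL_1,\bL_2)=(\bI,\bD)$, the scheme ICNN-TV of \cite{source}, we get $r_k=\rho^1_k$. For $(\bL_1,\bL_2)=(\bD,\bD)$, the scheme GCNN-TV, we get $r_k=\max\{\rho^1_k,\rho^2_k\}$. The schemes ICNN and GCNN use one denoiser, with $\bL_1=\bI$ and $\bL_1=\bD$ respectively, and have $r_k=\rho^1_k$. In all four cases \eqref{eq:kernel} holds as soon as $\bA$ does not annihilate the constant images.

Theorem \ref{thm:bayes} asks only that $\norm{\cD_\sigma(\bx)-\bx}\le C\sigma(1+\norm{\bx})$, which is less than boundedness. The proximal map of a Lipschitz regularizer, such as the TV step, moves its input by $O(\sigma^2)$. Hard thresholding, the proximal map of the $\ell_0$ penalty, moves it by $O(\sigma)$. The MMSE denoiser of a finite Gaussian mixture with nonsingular covariances is a convex combination of Wiener filters, and moves its input by $O(\sigma^2(1+\norm{\bx}))$. All of these are covered, in any combination.

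\section{Results and discussion}\label{sec:results}

In this section $f$ is the least squares fidelity and \eqref{eq:kernel} holds.

\subsection{Results on a common penalty sequence}

Table \ref{tab:thresholds} compares the three conditions when all the denoisers use the same penalties. For example, the schedule $\rho_k=k\log^3(k+1)$ guarantees convergence for bounded Bayesian denoisers, although its noise levels are far from summable.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Result & Denoisers & Condition & Admissible exponents\\
\midrule
\cite{source} & bounded & \eqref{eq:old} & $p>3$, or $p=3$ and $s>2$\\
Theorem \ref{thm:bounded} & bounded & \eqref{eq:B} & $p>2$, or $p=2$ and $s>2$\\
Theorem \ref{thm:bayes} & bounded Bayesian & \eqref{eq:SZ} & $p>1$, or $p=1$ and $s>2$\\
\bottomrule
\end{tabular}
\caption{Convergence for $\rho^i_k=k^p\log^s(k+1)$, with $p>0$ and $s\ge0$. The last two rows are optimal.}
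\label{tab:thresholds}
\end{table}

A trained network is at best close to a Bayesian denoiser. Suppose that each $\cD^i_\sigma$ is within $C\sigma^{1+\beta}$ of a bounded Bayesian denoiser, where $0\le\beta\le1$, and that $\rho^i_k=k^p$ with $p>0$. Theorem \ref{thm:bayes}, with $M_k=Ck^{p(1-\beta)/2}$, gives convergence when
\begin{equation}\label{eq:interp}
p>\frac{2}{1+\beta}.
\end{equation}
This range is exact. For $\beta=1$ this follows from Theorem \ref{thm:sharp}. For $\beta<1$ take $m=1$, $\bL_1=\bI$ and $\cD_\sigma(\bx)=\bx+\sigma^{1+\beta}\bb$ with $\norm{\bb}=1$; the identity is the MAP denoiser of $g=0$. Along a bounded run, $\bu_{k+1}-\bu_k=\sigma_k^{1+\beta}\bb+O(\sigma_k^2)$, which forces $\sum_k\sigma_k^{1+\beta}<\infty$, that is, \eqref{eq:interp}.

\subsection{Results on the gradient-based schemes}

The matrix $\bD$ has more rows than columns, so Theorem \ref{thm:sharp} applies to the operators of GCNN and GCNN-TV. For these operators, any $\bA$, $\bv$, $\bu_1$, and any non-decreasing penalties with $r_k\to\infty$, we obtain two equivalences:
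\begin{itemize}
\item Algorithm \ref{alg:hqs} converges for all bounded denoisers if and only if \eqref{eq:B} holds;
\item it converges for all bounded Bayesian denoisers if and only if \eqref{eq:SZ} holds.
\end{itemize}
The second equivalence remains true for GCNN-TV with equal penalties when its second denoiser is fixed to be the TV step, since the two indices then play the same role.

The proofs explain the gap between the two conditions. A general bounded denoiser can add a fixed amount of energy at every iteration. A bounded Bayesian denoiser can add a fixed amount only each time its noise level is halved. For polynomial schedules, the total after $k$ iterations is of order $k$ in the first case and of order $\log k$ in the second.

\section{Conclusions}\label{sec:conclusions}

We have found the exact growth of the penalties that makes hybrid PnP-HQS converge with bounded denoisers, and the exact growth for Bayesian denoisers in the gradient-based schemes. As in \cite{source}, the results concern convergence of the iterates and do not identify the limit with a minimizer of \eqref{eq:var}. Whether a given trained network satisfies our hypotheses is a separate question.

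Condition \eqref{eq:SZ} is sufficient for all operators. We have proved its necessity when $r_k\to\infty$ and no $\bL_i$ is surjective, and, for suitable starting points, when there is a single denoiser on the image domain. We have not determined whether it is necessary in the remaining configurations.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}\label{sec:app}

We first define the classes of denoisers. Only the noise levels $0<\sigma\le\bar\sigma$ are ever used.

\begin{definition}[Bounded denoiser \cite{chan}]
A denoiser $\cD$ on $\R^l$ is \emph{bounded} if $\norm{\cD_\sigma(\bx)-\bx}\le C\sigma$, with $C$ independent of $\bx\in\R^l$ and $\sigma\in(0,\bar\sigma]$. We call it \emph{linearly bounded} if the weaker inequality $\norm{\cD_\sigma(\bx)-\bx}\le C\sigma(1+\norm{\bx})$ holds.
\end{definition}

\begin{definition}[Bayesian denoiser]
A denoiser $\cB$ on $\R^l$ is \emph{Bayesian} if it has one of the forms
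\begin{align*}
\text{(MAP)}\quad&\cB_\sigma(\bx)\in\argmin_{\bt}\Big\{g(\bt)+\frac{\norm{\bt-\bx}^2}{2\sigma^2}\Big\},\\
\text{(MMSE)}\quad&\cB_\sigma(\bx)=\frac{\int\bt\,e^{-\norm{\bt-\bx}^2/2\sigma^2}\,d\mu(\bt)}{\int e^{-\norm{\bt-\bx}^2/2\sigma^2}\,d\mu(\bt)},
\end{align*}
where $g:\R^l\to[0,+\infty]$ is finite at some point, $\mu$ is a probability measure, and neither depends on $\sigma$.
\end{definition}

In all the proofs we assume $\cN=\{0\}$. This loses nothing, because $(\bP\bu_k)$ is a run on $\cN^\perp$ for the fidelity $\bar f(\bu)=\inf_{\bz\in\cN}f(\bu+\bz)$, which satisfies $0\le\bar f\le f$ and is convex if $f$ is. We write
\[
\bd_k:=\bu_{k+1}-\bu_k,\qquad \bQ_k:=\sum_i\rho^i_k\bL_i^T\bL_i,\qquad \norm{\bx}_k^2:=\langle\bx,\bQ_k\bx\rangle .
\]
Norms without a subscript are Euclidean. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the iteration.

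Put $\Gamma_k:=\sum_i\rho^i_k\norm{\bt^i_{k+1}-\bL_i\bu_k}^2$. Comparing $\bu_{k+1}$ with $\bu_k$ in the last line of Algorithm \ref{alg:hqs}, as in \cite{source}, gives
$\sum_i\rho^i_k\norm{\bL_i\bu_{k+1}-\bt^i_{k+1}}^2\le2\big(f(\bu_k)-f(\bu_{k+1})\big)+\Gamma_k$. By the triangle inequality,
\begin{equation}\label{eq:basic}
\norm{\bd_k}_k^2\le4\big(f(\bu_k)-f(\bu_{k+1})\big)+4\Gamma_k .
\end{equation}
The next two lemmas turn estimates of this kind into bounds on the length of a run.

\begin{lemma}[Effective penalty]\label{lem:geom}
For all $k$ and $\bx$,
\begin{equation}\label{eq:coercive}
c\,r_k\norm{\bx}^2\le r_k\sum_{i:\,\rho^i_k\ge r_k}\norm{\bL_i\bx}^2\le\norm{\bx}_k^2 .
\end{equation}
Moreover, each $k$ can be given a \emph{label} $(i,\bxi)$, taken from a fixed finite set, such that
\[
\rho^i_k=r_k,\qquad\norm{\bxi}=1,\qquad\bL_i\bxi\ne0,\qquad\norm{\bxi}_k^2\le Cr_k .
\]
\end{lemma}

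\begin{proof}
By \eqref{eq:r}, the operators with $\rho^i_k\ge r_k$ have trivial common kernel. As there are finitely many sets of indices, \eqref{eq:coercive} follows. Again by \eqref{eq:r}, the operators indexed by $T=\{i:\rho^i_k>r_k\}$ have a nontrivial common kernel, which is $\R^n$ if $T$ is empty. Choose in it a unit vector $\bxi$ that depends only on $T$. Then $\norm{\bxi}_k^2\le Cr_k$, and $\bL_i\bxi\neq0$ for some $i$ with $\rho^i_k=r_k$.
\end{proof}

\begin{lemma}[From energy to length]\label{lem:length}
Let $J$ be a finite interval of integers, let $W\ge0$ and $x_k\ge0$, and let $M_k>0$ be non-decreasing. If
\[
\sum_{k\in J,\,k\le q}r_kx_k^2\le W+\sum_{k\in J,\,k\le q}\frac{M_k^2}{r_k}\qquad\text{for all }q\in J,
\]
then $\sum_{J}x_k\le\big(W\sum_J1/r_k\big)^{1/2}+\sum_JM_k/r_k$.
\end{lemma}

\begin{proof}
All indices range over $J$. Let $V_k=\sum_{q\le k}M_q^2/r_q$, and define $a_k,b_k\ge0$ recursively by
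\[
b_k^2=\min\Big\{r_kx_k^2,\ V_k-\sum_{q<k}b_q^2\Big\},\qquad a_k^2=r_kx_k^2-b_k^2 .
\]
Then $\sum_{q\le k}b_q^2\le V_k$, with equality when $a_k>0$. The hypothesis at the last such $k$, if there is one, gives $\sum a_k^2\le W$. Summation by parts against the non-increasing weights $1/M_k$ (Hardy's lemma) gives $\sum b_k^2/M_k\le\sum M_k/r_k$. Now $x_k\le(a_k+b_k)/\sqrt{r_k}$, and the claim follows by applying the Cauchy--Schwarz inequality to each of the two terms.
\end{proof}

\begin{theorem}[Exact condition for bounded denoisers]\label{thm:bounded}\
\begin{enumerate}
\item[(a)] If \eqref{eq:B} holds and the denoisers are bounded, then every run of Algorithm \ref{alg:hqs} has finite length.
\item[(b)] If \eqref{eq:B} fails and $f$ is real-valued and convex, then for every $\bu_1$ there are bounded denoisers for which the sequence $\bP\bu_k$ of Algorithm \ref{alg:hqs} does not converge.
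\item[(c)] Statement (a) also holds for Algorithm \ref{alg:admm}, provided that either $f(\bu)\le C(1+\norm{\bu}^2)$ for all $\bu$, or $\sup_{i,k}\rho^i_{k+1}/\rho^i_k<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\Gamma_k\le C$ by \eqref{eq:sigma}, and $f(\bu_k)<\infty$ for $k\ge2$. Summing \eqref{eq:basic} and using \eqref{eq:coercive}, we get $\sum_{k=2}^qr_k\norm{\bd_k}^2\le C(q-1)$ for all $q\ge2$. Lemma \ref{lem:length}, with $W=0$ and $M_k=\sqrt{Cr_k}$, gives $\sum_{k\ge2}\norm{\bd_k}\le C\sum_{k\ge2}r_k^{-1/2}$.

(b) There is a label $(i,\bxi)$ such that $\sum r_k^{-1/2}$ diverges over the set $\mathcal K$ of iterations carrying it. Put
\[
\vartheta_k=\sum_{q\in\mathcal K,\,q<k}\sqrt{r_1/r_q},\qquad\hat\bu_k=\bu_1+(\sin\vartheta_k)\,\bxi .
\]
Since $\vartheta_k\to\infty$ with increments in $[0,1]$, the bounded sequence $\hat\bu_k$ does not converge. Also $\norm{\hat\bu_{k+1}-\hat\bu_k}_k\le C$. For $k\ge2$, choose successively $\bu_k$ with $\norm{\bu_k-\hat\bu_k}_k\le1/k$ and with $\bL_i\bu_k\ne\bL_i\bu_q$ for every $i$ and every $q<k$. This only excludes finitely many proper affine subspaces. The sequence $\bu_k$ is bounded and does not converge, and $\norm{\bd_k}_k\le C$ because $\norm{\cdot}_k\le\norm{\cdot}_{k+1}$.

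Take $\bg_k\in\partial f(\bu_{k+1})$, which is a bounded sequence, and set $\bt^i_{k+1}=\bL_i(\bu_{k+1}+\bQ_k^{-1}\bg_k)$ for every $i$. Then $\bu_{k+1}$ satisfies the optimality condition of the strictly convex problem in Algorithm \ref{alg:hqs}, and
\[
\sqrt{\rho^i_k}\,\norm{\bt^i_{k+1}-\bL_i\bu_k}\le\norm{\bd_k}_k+\norm{\bQ_k^{-1}\bg_k}_k\le C .
\]
Define $\cD^i_\sigma(\bx)=\bt^i_{k+1}$ if $(\sigma,\bx)=(\sigma^i_k,\bL_i\bu_k)$ for some $k$, and $\cD^i_\sigma(\bx)=\bx$ otherwise. These denoisers are well defined and bounded, and they produce the run $(\bu_k)$.

(c) The vector $\bw^i_{k+1}$ is the input of $\cD^i_{\sigma^i_k}$ minus its output, so $\norm{\bw^i_{k+1}}\le C\sigma^i_k$. Therefore, for $k\ge2$,
\[
\bt^i_{k+1}-\bw^i_{k+1}=\bL_i\bu_k+\be^i_k,\qquad\be^i_k:=\bw^i_k-2\bw^i_{k+1},\qquad\norm{\be^i_k}\le C\sigma^i_{k-1}.
\]
If the ratios of consecutive penalties are bounded, then \eqref{eq:basic} holds with $\Gamma_k$ replaced by $\sum_i\rho^i_k\norm{\be^i_k}^2\le C$, and the proof of (a) applies.

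In the other case we use the theorem of Stewart and Todd \cite{stewart,todd}: if $\bL$ has full column rank, then $(\bL^T\bW\bL)^{-1}\bL^T\bW$ is bounded uniformly over all diagonal $\bW$ with positive diagonal entries. Applied to the stack of the $\bL_i$ and combined with \eqref{eq:coercive}, it gives $\norm{\rho^i_k\bQ_k^{-1}\bL_i^T}\le C\min\{1,\rho^i_k/r_k\}$. Hence $\be_k:=\bQ_k^{-1}\sum_i\rho^i_k\bL_i^T\be^i_k$ satisfies
\[
\norm{\be_k}\le Cr_k^{-1/2}+C\sum_i(\sigma^i_{k-1}-\sigma^i_k),
\]
which is summable. Now $\bu_{k+1}$ minimizes $f(\bu)+\frac12\norm{\bu-\bu_k-\be_k}_k^2$, so $\norm{\bd_k-\be_k}_k^2\le2f(\bu_k+\be_k)$. It follows that $\norm{\bd_k}\le\delta_k(1+\norm{\bu_k})$ with $\sum\delta_k<\infty$. Since $\prod(1+\delta_k)<\infty$, the run is bounded, and so it has finite length.
\end{proof}

Since $r_k\ge\min_i\rho^i_k$, part (a) contains the theorem of \cite{source}.

We turn to Bayesian denoisers. We associate with $\cB$ the potential
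\[
G_\sigma(\bx):=\min_\bt\Big\{g(\bt)+\frac{\norm{\bt-\bx}^2}{2\sigma^2}\Big\}
\quad\text{or}\quad
G_\sigma(\bx):=-\log\int e^{-\norm{\bt-\bx}^2/2\sigma^2}d\mu(\bt),
\]
in the MAP and MMSE cases respectively. In both cases $0\le G_\sigma<\infty$. The first inequality of the next lemma is classical: it is the majorization behind HQS and Gaussian mean shift \cite{geman,carreira}, and it is closely related to the proximal form of MMSE denoisers \cite{gribonval}. The second one bounds the cost of lowering the noise level.

\begin{lemma}[Potential of a Bayesian denoiser]\label{lem:potential}
Let $\cB$ be Bayesian and linearly bounded. For all $\bx,\by\in\R^l$ and $0<\sigma'\le\sigma\le\bar\sigma$,
\begin{align}
G_\sigma(\by)-G_\sigma(\bx)&\le\frac{\norm{\by-\cB_\sigma(\bx)}^2-\norm{\bx-\cB_\sigma(\bx)}^2}{2\sigma^2},\label{eq:major}\\
G_{\sigma'}(\bx)-G_\sigma(\bx)&\le C(1+\norm{\bx})^2\log(\sigma/\sigma').\label{eq:scale}
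\end{align}
\end{lemma}

\begin{proof}
In the MAP case, use $\bt=\cB_\sigma(\bx)$ as a competitor in $G_\sigma(\by)$ and in $G_{\sigma'}(\bx)$. This gives \eqref{eq:major} and
\[
G_{\sigma'}(\bx)-G_\sigma(\bx)\le C(1+\norm{\bx})^2\big((\sigma/\sigma')^2-1\big).
\]
Applying the last bound along a geometric subdivision of $[\sigma',\sigma]$ into $q$ parts and letting $q\to\infty$ gives \eqref{eq:scale}.

In the MMSE case, let $\E$ denote expectation over $\bt$ under the posterior, which is proportional to $e^{-\norm{\bt-\bx}^2/2\sigma^2}d\mu(\bt)$. Jensen's inequality gives
\[
G_\sigma(\by)-G_\sigma(\bx)\le\E\big[\norm{\by-\bt}^2-\norm{\bx-\bt}^2\big]/(2\sigma^2).
\]
This is \eqref{eq:major}, because the bracket is affine in $\bt$. Put $\bz=(\bt-\bx)/\sigma$. Differentiation under the integral gives Tweedie's formula $\nabla G_\sigma(\bx)=(\bx-\cB_\sigma(\bx))/\sigma^2$, and also $-\sigma\,\partial_\sigma G_\sigma(\bx)=\E\norm{\bz}^2$. By the first identity and linear boundedness,
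\[
G_\sigma(\bx)-G_\sigma(\bx+\sigma\bh)\le C\norm{\bh}\,(1+\norm{\bx}+\bar\sigma\norm{\bh}).
\]
Hence there is $\kappa>0$, independent of $\bx$, $\bh$ and $\sigma$, such that
\[
\E\,e^{\langle\bh,\bz\rangle}=e^{\norm{\bh}^2/2+G_\sigma(\bx)-G_\sigma(\bx+\sigma\bh)}\le e^{\kappa\norm{\bh}^2+(1+\norm{\bx})^2}.
\]
Averaging over a centred Gaussian $\bh$ with covariance $\bI/(4\kappa)$ yields
$\E\,e^{\norm{\bz}^2/(8\kappa)}\le2^{l/2}e^{(1+\norm{\bx})^2}$.
By Jensen's inequality, $\E\norm{\bz}^2\le C(1+\norm{\bx})^2$. Integrating the second identity over $[\sigma',\sigma]$ proves \eqref{eq:scale}.
\end{proof}

We will use \eqref{eq:SZ} in a block form. For $j\ge0$ let
\[
I_j:=\{k:2^j\le\log k<2^{j+1}\},\qquad\tau_j:=\sum_{k\in I_j}1/r_k .
\]
Then \eqref{eq:SZ} is equivalent to
\begin{equation}\label{eq:blocks}
\sum_{j\ge0}\sqrt{2^j\tau_j}<\infty .
\end{equation}
To see this, note that $\sum_{k\in I_j}(k\sqrt{\log k})^{-1}$ lies between $c2^{j/2}$ and $C2^{j/2}$, that $\tau_{j+1}\le\sum_{q\ge k}1/r_q\le\sum_{j'\ge j}\tau_{j'}$ for $k\in I_j$, and that every non-negative sequence $(\theta_j)$ satisfies
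\begin{equation}\label{eq:tails}
\sum_j2^{j/2}\Big(\sum_{j'\ge j}\theta_{j'}\Big)^{1/2}\le\sum_{j'}\sqrt{\theta_{j'}}\sum_{j\le j'}2^{j/2}\le C\sum_j\sqrt{2^j\theta_j}.
\end{equation}

The main theorem rests on the following assumptions.
\begin{enumerate}
\item The fidelity $f$ is convex, and $f(\bu)\le C(1+\norm{\bu}^2)$ for all $\bu$.\label{ass:1}
\item The effective penalty satisfies \eqref{eq:SZ}.\label{ass:2}
\item The denoisers $\cD^i$ are linearly bounded. There are linearly bounded Bayesian denoisers $\cB^i$ and a non-decreasing positive sequence $(M_k)$ such that, for all $i$, $k$ and $\bx$,\label{ass:3}
\[
\norm{\cD^i_{\sigma^i_k}(\bx)-\cB^i_{\sigma^i_k}(\bx)}\le M_k(\sigma^i_k)^2,\qquad\text{and}\qquad\sum_{k\ge1}\frac{M_k}{r_k}<\infty .
\]
\end{enumerate}
Condition \eqref{eq:SZ} implies $\sum1/r_k<\infty$. So, under assumption \ref{ass:2}, linearly bounded Bayesian denoisers satisfy assumption \ref{ass:3} with $M_k=1$.

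\begin{theorem}[Fixed-point convergence for Bayesian denoisers]\label{thm:bayes}
Under assumptions \ref{ass:1}--\ref{ass:3}, every run of Algorithm \ref{alg:hqs} has finite length.
\end{theorem}

As in \cite{hurault}, we follow an energy that changes with the noise level. Here, however, the changes need not be summable, and a single rapidly growing penalty could add far more than $\log k$ to the energy. We therefore leave the denoisers with very large penalties out of the energy and estimate their effect directly.

\begin{proof}
Let $K_j=\exp(2^{j+1})$, so that $I_j$ has at most $K_j$ elements, and put
\[
\varepsilon_j:=\sqrt{2^j\tau_j}+\sum_{k\in I_j}\frac{M_k}{r_k}+\frac1{K_j}.
\]
By assumption, $\sum_j\varepsilon_j<\infty$. We claim that there is $C_0$ such that, for every $R\ge1$, every $j$ and every interval $J\subseteq I_j$ on which $\norm{\bu_k}\le R$,
\begin{equation}\label{eq:claim}
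\sum_{k\in J}\norm{\bd_k}\le C_0R\,\varepsilon_j .
\end{equation}
The claim implies the theorem. Choose $j_0$ with $C_0\sum_{j\ge j_0}\varepsilon_j\le\frac12$, and let $k_0=\min I_{j_0}$ and $R=1+2\norm{\bu_{k_0}}$. If $\norm{\bu_k}\le R$ for $k_0\le k\le q$, then \eqref{eq:claim} gives $\sum_{k=k_0}^q\norm{\bd_k}\le R/2$, and so $\norm{\bu_{q+1}}\le R$. By induction, $\sum_{k\ge k_0}\norm{\bd_k}\le R/2$.

We now prove \eqref{eq:claim}, with constants independent of $R$, $j$ and $J$. Write $K=K_j$.

\emph{Step 1: bounds for one iteration.} Let $k\in J$. Then $\Gamma_k\le CR^2$, and \eqref{eq:basic} gives
\begin{equation}\label{eq:onestep}
\norm{\bd_k}_k\le CR .
\end{equation}
In particular $\norm{\bu_{k+1}}\le CR$. Put $\bp^i_k:=\rho^i_k(\bt^i_{k+1}-\bL_i\bu_{k+1})$. The optimality condition for $\bu_{k+1}$ reads $\bg_k:=\sum_i\bL_i^T\bp^i_k\in\partial f(\bu_{k+1})$. We have
\begin{equation}\label{eq:forces}
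\norm{\bp^i_k}\le CR\sqrt{\rho^i_k},\qquad\norm{\bg_k}\le CR .
\end{equation}
The first bound follows from $\Gamma_k\le CR^2$ and \eqref{eq:onestep}. The second follows from $\langle\bg_k,\bh\rangle\le f(\bu_{k+1}+\bh)\le CR^2$ for all $\bh$ with $\norm{\bh}=R$.

\emph{Step 2: a gap among the penalties.} Each of the $m$ non-decreasing sequences $\rho^i_k$ crosses each of the levels $K^2,K^4,\dots,K^{2m+4}$ at most once. Cutting $J$ into at most $m(m+2)+1$ intervals, we may assume that no crossing occurs within $J$. One of the $m+1$ windows $(K^{2a},K^{2a+2}]$, $1\le a\le m+1$, then contains no penalty. So there is a partition $\{1,\dots,m\}=S\cup T$ such that, for all $k\in J$,
\[
\rho^i_k\le K^{2a}\quad(i\in S),\qquad\rho^i_k>K^{2a+2}\quad(i\in T).
\]
If $\bigcap_{i\in T}\ker\bL_i=\{0\}$, then $r_k>K^4$ on $J$. In this case \eqref{eq:coercive} and \eqref{eq:onestep} give $\sum_J\norm{\bd_k}\le CR/K$, and we are done. Otherwise $r_k\le K^{2a}$ on $J$, which we assume from now on.

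By \eqref{eq:onestep}, $\sum_{i\in T}\norm{\bL_i\bd_k}^2\le CR^2K^{-2a-2}$. Together with \eqref{eq:coercive}, this gives
\begin{equation}\label{eq:softcoercive}
c\,r_k\norm{\bd_k}^2\le\sum_{i\in S}\rho^i_k\norm{\bL_i\bd_k}^2+CR^2/K^2 .
\end{equation}
The vector $\bz_k:=\sum_{i\in T}\bL_i^T\bp^i_k$ is orthogonal to $\bigcap_{i\in T}\ker\bL_i$. It also equals $\bg_k-\sum_{i\in S}\bL_i^T\bp^i_k$, so $\norm{\bz_k}\le CRK^a$ by \eqref{eq:forces}. Hence
\begin{equation}\label{eq:work}
|\langle\bz_k,\bd_k\rangle|\le C\norm{\bz_k}\Big(\sum_{i\in T}\norm{\bL_i\bd_k}^2\Big)^{1/2}\le CR^2/K .
\end{equation}

\emph{Step 3: descent.} Let $G^i$ be the potential of $\cB^i$, and define
\[
E_k(\bu):=f(\bu)+\sum_{i\in S}\alpha_iG^i_{\sigma^i_k}(\bL_i\bu)\ge0 .
\]
With $\bb^i_k=\cB^i_{\sigma^i_k}(\bL_i\bu_k)$, inequality \eqref{eq:major} and assumption \ref{ass:3} give
\begin{align*}
\alpha_i\big[G^i_{\sigma^i_k}(\bL_i\bu_{k+1})-G^i_{\sigma^i_k}(\bL_i\bu_k)\big]
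&\le\rho^i_k\langle\bL_i\bu_{k+1}-\bb^i_k,\bL_i\bd_k\rangle-\tfrac12\rho^i_k\norm{\bL_i\bd_k}^2\\
&\le-\langle\bp^i_k,\bL_i\bd_k\rangle+CM_k\norm{\bd_k}-\tfrac12\rho^i_k\norm{\bL_i\bd_k}^2 .
\end{align*}
Sum over $i\in S$ and add $f(\bu_{k+1})-f(\bu_k)\le\langle\bg_k,\bd_k\rangle$. The result is
\[
E_k(\bu_{k+1})-E_k(\bu_k)\le\langle\bz_k,\bd_k\rangle+CM_k\norm{\bd_k}-\frac12\sum_{i\in S}\rho^i_k\norm{\bL_i\bd_k}^2 .
\]
Using \eqref{eq:softcoercive}, \eqref{eq:work} and Young's inequality for the term $M_k\norm{\bd_k}$, we obtain
\begin{equation}\label{eq:descent}
c\,r_k\norm{\bd_k}^2\le E_k(\bu_k)-E_k(\bu_{k+1})+C\frac{M_k^2}{r_k}+C\frac{R^2}{K}.
\end{equation}

\emph{Step 4: the available energy.} Let $k_1=\min J$ and $q\in J$. Since $E_q\ge0$,
\[
\sum_{k=k_1}^q\big[E_k(\bu_k)-E_k(\bu_{k+1})\big]\le E_{k_1}(\bu_{k_1})+\sum_{k=k_1+1}^q\big[E_k(\bu_k)-E_{k-1}(\bu_k)\big].
\]
Inequality \eqref{eq:major} with $\bx=0$ shows that $E_1(\bu_{k_1})\le CR^2$. Apply \eqref{eq:scale} to $E_{k_1}(\bu_{k_1})-E_1(\bu_{k_1})$ and to each term of the last sum. The logarithms telescope, so the right-hand side is at most
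\[
CR^2\Big(1+\sum_{i\in S}\log(\rho^i_q/\rho^i_1)\Big)\le CR^22^j ,
\]
where we used $\rho^i_q\le K^{2m+2}$ for $i\in S$. Summing \eqref{eq:descent} over at most $K$ iterations, we get
\[
\sum_{k=k_1}^qr_k\norm{\bd_k}^2\le CR^22^j+C\sum_{k=k_1}^q\frac{M_k^2}{r_k}\qquad(q\in J).
\]
Lemma \ref{lem:length} now gives \eqref{eq:claim}.
\end{proof}

The last theorem shows that a single prior can release all the energy counted in Step 4.

\begin{theorem}[Sharpness for exact MMSE denoisers]\label{thm:sharp}
Suppose that no $\bL_i$ is surjective, that $r_k\to\infty$, and that \eqref{eq:SZ} fails. Then there are an index $i$ and a probability density on $\R^{l_i}$ whose MMSE denoiser $\cB$ is bounded and has the following property. Let $\cD^i=\cB$, and let the other denoisers satisfy $\norm{\cD_\sigma(\bx)-\bx}\le C\sigma^2$, as the identity and the TV step do. Then, for every real-valued convex fidelity $f$ and every run of Algorithm \ref{alg:hqs}, the sequence $\bP\bu_k$ does not converge.
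\end{theorem}

\begin{proof}
The density will have an integrable singularity on a hyperplane that contains the range of $\bL_i$. As the noise level decreases, the denoiser sees new slopes along this hyperplane, and each of them pushes the iterates further.

\emph{Step 1: choice of the scales.} Define the finite intervals and the numbers
\[
J_j:=\{k:2^j\le\log r_k<2^{j+1}\},\qquad\theta_j:=\sum_{k\in J_j}1/r_k,\qquad a_j:=\sqrt{2^j\theta_j}.
\]
Then $\sum_ja_j=\infty$. Otherwise $\sum1/r_k<\infty$, so by monotonicity $r_k\ge k$ for large $k$. This gives $\tau_j\le\sum_{j'\ge j}\theta_{j'}$ for large $j$, and \eqref{eq:tails} would imply \eqref{eq:blocks}.

For each nonempty $J_j$, choose a label from Lemma \ref{lem:geom} such that the set $J_j^*\subseteq J_j$ of iterations carrying it satisfies
\begin{equation}\label{eq:dominant}
\sum_{k\in J_j^*}1/r_k\ge c\,\theta_j .
\end{equation}
By the pigeonhole principle we can select an infinite set $\cJ$ of indices $j$, all with the same chosen label $(i,\bxi)$ and the same residue modulo $5$, as described in the two cases below. For $j\in\cJ$ we also define a non-decreasing function $\psi_j:\R\to[0,1]$.

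\emph{Case 1: $(a_j)$ is unbounded.} Take $\cJ$ with $a_j\ge1$ for all $j\in\cJ$, and let $\psi_j(x)=1/(1+e^{-x})$.

\emph{Case 2: $(a_j)$ is bounded.} Take $\cJ$ with $a_j\ge2^{-j/2}$ for all $j\in\cJ$ and $\sum_\cJ a_j=\infty$. Put
\[
\ell_j:=a_j\Big/\Big(1+\sum_{j'\in\cJ,\,j'\le j}a_{j'}\Big).
\]
By the Abel--Dini theorem, $\sum_\cJ\ell_j=\infty$. Since $\ell_j\ge c\,2^{-j/2}/(j+1)$, we also have
\begin{equation}\label{eq:ell}
\ell_j/a_j\to0,\qquad2^j\ell_j\to\infty .
\end{equation}
Split $\cJ$ into consecutive finite groups $\cJ_1,\cJ_2,\dots$ with $\sum_{j\in\cJ_R}\ell_j\ge2R$. For $j\in\cJ_R$ let $s_j=-R+\sum_{j'\in\cJ_R,\,j'<j}\ell_{j'}$. Let $\psi_j$ increase linearly from $0$ to $1$ on $[s_j,s_j+3\ell_j]$ and be constant on both sides of this interval.

In both cases $0\le\psi_j'\le C2^j$ almost everywhere.

\emph{Step 2: the prior.} Let $\bb=\bL_i\bxi/\norm{\bL_i\bxi}$, and let $\bnu$ be a unit vector orthogonal to the range of $\bL_i$. For $\bt\in\R^{l_i}$ write $x=\langle\bt,\bb\rangle$ and $y=\langle\bt,\bnu\rangle$. Let $\chi_j(s)$ be half the distance from $s$ to the complement of $(2^{j-3},2^{j+2})$. These intervals are disjoint for $j\in\cJ$. For $y\ne0$ define
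\[
V(x,y):=\sum_{j\in\cJ}\chi_j\big(\log(1/|y|)\big)\,\psi_j(x),\qquad\pi(\bt):=e^{V(x,y)-\norm{\bt}} .
\]
Where $\chi_j(s)\neq0$ we have $\chi_j(s)\le s/2$ and $2^j\le8s$. With $\log_+=\max\{\log,0\}$, it follows that
\begin{equation}\label{eq:V}
\begin{gathered}
0\le V\le\tfrac12\log_+(1/|y|),\qquad0\le\partial_xV\le C\log_+^2(1/|y|),\\
|V(x,y)-V(x,y')|\le\tfrac12\big|\log|y/y'|\big| .
\end{gathered}
\end{equation}
In particular $\pi$ is integrable. The prior is $\pi/\int\pi$, and $\cB$ is its MMSE denoiser.

\emph{Step 3: the denoiser is bounded.} Fix an input $\bt$ and $\sigma\le\bar\sigma$. Then $\cB_\sigma(\bt)-\bt=\sigma\,\E\bh$, where $\bh$ has a density $\varphi$ proportional to $e^{-\norm{\bh}^2/2}\pi(\bt+\sigma\bh)$. Let $h_x=\langle\bh,\bb\rangle$, $h_y=\langle\bh,\bnu\rangle$, $\eta=y/\sigma$ and $y_\sigma=\max\{|y|,\sigma\}$. We compare $V$ at $(x+\sigma h_x,y+\sigma h_y)$ first with its value at $(x+\sigma h_x,y_\sigma)$, and then with its value at $(x,y_\sigma)$. As $\sigma\log_+^2(1/\sigma)$ is bounded, \eqref{eq:V} gives
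\[
\big|\log\pi(\bt+\sigma\bh)-V(x,y_\sigma)+\norm{\bt}\big|\le\tfrac12|\log\lambda|+C\norm{\bh},\qquad\lambda:=\frac{|\eta+h_y|}{\max\{|\eta|,1\}}.
\]
Here $\lambda\le1+\norm{\bh}$ and $1/\lambda\le(1+\norm{\bh})(1+|\eta+h_y|^{-1})$. So, up to a factor independent of $\bh$, the value $\pi(\bt+\sigma\bh)$ lies between $1/\omega(\bh)$ and
\[
\omega(\bh):=e^{C\norm{\bh}}\big(1+|\eta+h_y|^{-1/2}\big).
\]
Since $|\cdot|^{-1/2}$ is locally integrable on $\R$, we have $\int(1+\norm{\bh})e^{-\norm{\bh}^2/2}\omega\,d\bh\le C$ uniformly in $\eta$. By the Cauchy--Schwarz inequality, also $\int e^{-\norm{\bh}^2/2}\omega^{-1}d\bh\ge c$. Therefore
\begin{equation}\label{eq:posterior}
c\,e^{-\norm{\bh}^2/2}/\omega(\bh)\le\varphi(\bh)\le Ce^{-\norm{\bh}^2/2}\,\omega(\bh),
\end{equation}
uniformly in $\bt$ and $\sigma$. Thus $\E\norm{\bh}\le C$, and $\cB$ is bounded.

\emph{Step 4: the action of the denoiser on the hyperplane.} Let $y=0$, which is the case for every input $\bL_i\bu_k$. By symmetry, $\E h_y=0$. On each hyperplane where $h_y$ is a nonzero constant, $\log\pi(\bt+\sigma\bh)$ is Lipschitz, so we may integrate by parts in the directions orthogonal to $\bnu$. This gives
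\begin{equation}\label{eq:score}
\cB_\sigma(\bt)-\bt=\sigma^2(F\bb+\bzeta),\qquad F:=\E\,\partial_xV(x+\sigma h_x,\sigma h_y)\ge0,\quad\norm{\bzeta}\le1 ,
\end{equation}
where $F$ is finite by \eqref{eq:V} and \eqref{eq:posterior}. By \eqref{eq:posterior}, the event $\{0\le h_x\le1,\ 1\le h_y\le2\}$ has probability at least $c$.

Consider now a run. Put $x_k=\langle\bL_i\bu_k,\bb\rangle$, and let $F_k$ be the value of $F$ at $\bt=\bL_i\bu_k$ and $\sigma=\sigma^i_k$. Let $j\in\cJ$ be large and $k\in J_j^*$, so that $\sigma^i_k=\sqrt{\alpha_i/r_k}$. On the event above,
\[
\log\frac1{\sigma^i_kh_y}=\tfrac12\log r_k+O(1)\in[2^{j-2},2^{j+1}],
\]
and $\chi_j\ge2^{j-4}$ on this interval. Hence
\begin{equation}\label{eq:F}
F_k\ge c\,2^j\essinf_{[x_k,\,x_k+\sigma^i_k]}\psi_j' .
\end{equation}

\emph{Step 5: no run converges.} Suppose that $\bu_k$ converges; from now on the constants may depend on the run. The optimality condition is
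\[
\bQ_k\bd_k=\sum_{i'}\rho^{i'}_k\bL_{i'}^T(\bt^{i'}_{k+1}-\bL_{i'}\bu_k)-\bg_k,\qquad\bg_k\in\partial f(\bu_{k+1}).
\]
The vectors $\bg_k$ are bounded, and so are the terms with $i'\ne i$. With $\bw=\bL_i^T\bb$, formula \eqref{eq:score} gives $\bQ_k\bd_k=\alpha_iF_k\bw+O(1)$. Since $x_k=\langle\bw,\bu_k\rangle$ and $\norm{\bQ_k^{-1}}\le C/r_k$, there is $C_1$ such that
\begin{equation}\label{eq:monotone}
x_{k+1}-x_k+C_1/r_k\ge\alpha_iF_k\langle\bw,\bQ_k^{-1}\bw\rangle\ge0\qquad\text{for all }k .
\end{equation}
If $k$ has the label $(i,\bxi)$, then $\langle\bw,\bQ_k^{-1}\bw\rangle\ge\langle\bw,\bxi\rangle^2/\norm{\bxi}_k^2\ge c/r_k$. So, by \eqref{eq:F}, for large $j\in\cJ$ and $k\in J_j^*$,
\begin{equation}\label{eq:push}
x_{k+1}-x_k+\frac{C_1}{r_k}\ge\frac{c\,2^j}{r_k}\essinf_{[x_k,\,x_k+\sigma^i_k]}\psi_j' .
\end{equation}

In Case 1, the infimum in \eqref{eq:push} is at least a positive constant, because $(x_k)$ is bounded. By \eqref{eq:dominant}, \eqref{eq:monotone} and \eqref{eq:push}, the iterations in $J_j$ increase $x_k$ by at least $(c2^j-C_1)\theta_j\ge ca_j^2/2\ge c/2$, for every large $j\in\cJ$. This contradicts the convergence of $(x_k)$.

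In Case 2, we have $\theta_j\le C2^{-j}$ for all $j$. The sequence
\[
\tilde x_k:=x_k-C_1\sum_{q\ge k}1/r_q
\]
is therefore well defined and bounded, and it is non-decreasing by \eqref{eq:monotone}. By \eqref{eq:ell}, for large $j\in\cJ$ and $k\in J_j^*$ we have $0\le x_k-\tilde x_k\le C2^{-j}\le\ell_j$ and $\sigma^i_k\le\ell_j$.

We claim that, for large $j\in\cJ$, if $\tilde x_k\ge s_j$ at $k=\min J_j$, then $\tilde x_k\ge s_j+\ell_j$ at $k=1+\max J_j$. If not, $\tilde x_k$ stays in $[s_j,s_j+\ell_j]$ between these two indices. Then $[x_k,x_k+\sigma^i_k]\subseteq[s_j,s_j+3\ell_j]$ for all $k\in J^*_j$, and $\psi'_j=1/(3\ell_j)$ there. By \eqref{eq:push} and \eqref{eq:dominant}, the iterations in $J_j$ increase $\tilde x_k$ by at least $c\,2^j\theta_j/\ell_j=c\,a_j^2/\ell_j$. For large $j$ this exceeds $\ell_j$, by \eqref{eq:ell}, which is a contradiction.

Finally, take $R>\sup_k|\tilde x_k|$ so large that the claim holds for all $j\in\cJ_R$. The first index of this group has $s_j=-R$. Applying the claim successively along the group, and using monotonicity in between, we find $k$ with $\tilde x_k\ge R$. This contradiction completes the proof.
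\end{proof}

Theorem \ref{thm:sharp} also shows that \eqref{eq:SZ} is sharp for the image-domain scheme of \cite{zhang}, in which $m=1$ and $\bL_1=\bI$. Let $n\ge2$, let $f$ be any least squares fidelity, and translate the coordinates so that $0$ minimizes $f$. Let $\bnu$ be a unit eigenvector of $\bA^T\bA$, and apply the theorem to the inclusion of $\bnu^\perp$ in $\R^n$. The resulting denoiser preserves $\bnu^\perp$, and so does $(\bA^T\bA+\rho_k\bI)^{-1}$. A run started in $\bnu^\perp$ is therefore a run of the restricted problem, and it does not converge.

We close with a comment on the limit. For $f(u)=u^2/2$ on $\R$ and the identity denoiser, $u_{k+1}=u_k\rho_k/(1+\rho_k)$. If $\sum1/\rho_k<\infty$ and $u_1\ne0$, the limit is not the minimizer, so none of the conditions \eqref{eq:old}, \eqref{eq:B} and \eqref{eq:SZ} can guarantee optimality. On the other hand, if $r_k\to\infty$ and $\sum1/r_k=\infty$, then \eqref{eq:SZ} fails. In that regime, Theorem \ref{thm:sharp} shows that convergence of the iterates requires a hypothesis on the prior beyond the boundedness of its denoiser.

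\begin{thebibliography}{99}

\bibitem{venkat} S.~V. Venkatakrishnan, C.~A. Bouman, B.~Wohlberg, Plug-and-play priors for model based reconstruction, in: IEEE Global Conference on Signal and Information Processing, 2013, pp. 945--948.

\bibitem{geman} D.~Geman, C.~Yang, Nonlinear image recovery with half-quadratic regularization, IEEE Trans. Image Process. 4 (1995) 932--946.

\bibitem{zhang} K.~Zhang, W.~Zuo, S.~Gu, L.~Zhang, Learning deep CNN denoiser prior for image restoration, in: IEEE Conference on Computer Vision and Pattern Recognition, 2017.

\bibitem{ryu} E.~K. Ryu, J.~Liu, S.~Wang, X.~Chen, Z.~Wang, W.~Yin, Plug-and-play methods provably converge with properly trained denoisers, in: International Conference on Machine Learning, 2019. arXiv:1905.05406.

\bibitem{xu} X.~Xu, Y.~Sun, J.~Liu, B.~Wohlberg, U.~S. Kamilov, Provable convergence of plug-and-play priors with MMSE denoisers, IEEE Signal Process. Lett. 27 (2020). arXiv:2005.07685.

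\bibitem{gs} S.~Hurault, A.~Leclaire, N.~Papadakis, Gradient step denoiser for convergent plug-and-play, in: International Conference on Learning Representations, 2022.

\bibitem{qin} Z.~Qin, H.~Y. Tan, A.~Biguri, J.~Liang, C.-B. Sch\"onlieb, Mixed-noise plug-and-play with infimal convolution fidelities and multiple priors, arXiv:2609.33897 (2026).

\bibitem{hurault} S.~Hurault, Convergent plug-and-play image restoration with annealed noise levels, arXiv:2609.32393 (2026).

\bibitem{chan} S.~H. Chan, X.~Wang, O.~A. Elgendy, Plug-and-play ADMM for image restoration: fixed-point convergence and applications, IEEE Trans. Comput. Imaging 3 (2017) 84--98.

\bibitem{gavaskar} R.~G. Gavaskar, K.~N. Chaudhury, On the proof of fixed-point convergence for plug-and-play ADMM, IEEE Signal Process. Lett. 26 (2019). arXiv:1910.14325.

\bibitem{shrestha} R.~Shrestha, X.~Fu, Taming score-based denoisers in ADMM: a convergent plug-and-play framework, arXiv:2603.10281 (2026).

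\bibitem{martin} S.~Martin, A.~Gagneux, P.~Hagemann, G.~Steidl, PnP-Flow: plug-and-play image restoration with flow matching, in: International Conference on Learning Representations, 2025.

\bibitem{pesme} S.~Pesme, G.~Meanti, M.~Arbel, J.~Mairal, MAP estimation with denoisers: convergence rates and guarantees, 2025.

\bibitem{lagier} A.~Lagier, V.~Tosel, A.~Gagneux, M.~Massias, S.~Martin, Principled MAP estimation for inverse problems: bridging the gap between convergence and performance, arXiv:2609.37529 (2026).

\bibitem{source} P.~Cascarano, E.~Loli Piccolomini, E.~Morotti, A.~Sebastiani, Plug-and-Play gradient-based denoisers applied to CT image enhancement, Appl. Math. Comput. 422 (2022) 126967. arXiv:2102.07510.

\bibitem{sz} R.~Salem, A.~Zygmund, Some properties of trigonometric series whose terms have random signs, Acta Math. 91 (1954) 245--301.

\bibitem{stewart} G.~W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989) 189--193.

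\bibitem{todd} M.~J. Todd, A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, Oper. Res. 38 (1990) 1006--1018.

\bibitem{carreira} M.~\'A. Carreira-Perpi\~n\'an, Gaussian mean-shift is an EM algorithm, IEEE Trans. Pattern Anal. Mach. Intell. 29 (2007) 767--776.

\bibitem{gribonval} R.~Gribonval, Should penalized least squares regression be interpreted as maximum a posteriori estimation?, IEEE Trans. Signal Process. 59 (2011) 2405--2410.

\end{thebibliography}

\end{document}
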